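# Sharp Model-Size Scaling Laws for Classification Networks via Contact Order and Box-Model Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the error of a ReLU classifier can decay with its number of parameters $W$ when the data lie on a $d$-dimensional manifold in $\mathbb R^D$. The rate is governed by the *contact order* $m\ge2$, the order to which ambient hyperplanes can follow the classification boundary. For regular piecewise smooth boundaries and $L\ge\max\{2m+1,9\}$ hidden layers, the optimal error has exact order $W^{-m\lceil L/2\rceil}$. Empirical risk minimization attains it from polynomially many samples. The exponent is $m$ times the best one that the earlier bound through the box-model dimension can give. It is not intrinsic: isometric embeddings of a single problem realize every $m\ge2$, and for generic embeddings the exponent grows like $D^{1/(d-1)}$.

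A second result covers all semi-algebraic boundaries, with arbitrary singularities and no reach condition. There the error is $O(W^{-2\lceil L/2\rceil+c})$, where $c$ does not depend on $L$.

## 1 Introduction

The test error of a neural network often falls as a power of its parameter count. A basic theoretical question is which features of the data and the architecture set the exponent.

The paper *Model-Size Scaling Laws for Classification Networks via Manifold Geometry and Box-Model Dimension*, cited below as [BMD], studies this question for data on a manifold. It assumes a semi-algebraic boundary whose strata have positive reach, training points that meet every decision region, and a histogram or interpolation condition. Its Theorem 1 bounds the test error by the training error plus a term of order $\gamma_s$, the largest radius of a decision region. Asymptotically this term is written as $W^{-1/\bar D_{\mathcal M}}$, where $\bar D_{\mathcal M}$ is the box-model dimension of the model family. The dimension is not computed from the architecture, and no lower bound on the error is given.

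That argument counts a whole region as misclassified once the boundary enters it. However, a network can place a hyperplane inside each region. On flat data a tangent hyperplane reduces the error from order $\gamma_s$ to order $\gamma_s^2$. On a curved manifold the hyperplane sections are themselves curved, and they can follow the boundary to a higher order $\gamma_s^m$. There are two difficulties. The network has far more regions than parameters, so it cannot store these hyperplanes. A lower bound must also handle units whose zero sets run almost along the boundary.

We overcome both. The least box-model dimension available with $L$ hidden layers is $D_L=1/\lceil L/2\rceil$, and we prove that the optimal error has order
$$W^{-m/D_L}$$
once the depth exceeds an explicit threshold (Theorem 1). There is no logarithmic gap, and no coverage, histogram or interpolation assumption is needed. For $m\ge3$ the exponent exceeds $2\lceil L/2\rceil$, the known barrier on flat domains. Theorem 2 treats every semi-algebraic target allowed in [BMD], and doubles the best exponent obtainable there up to an additive constant.

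Section 2 reviews earlier work. Section 3 introduces the contact order and a generalization bound. Section 4 derives the scaling law, and Section 5 treats singular boundaries. Section 6 gives limitations and examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related works

On flat domains, Petersen and Voigtlaender (2018) reach misclassification exponent $A$ for sufficiently smooth boundaries with $O(A\log A)$ layers. Kinn and Petersen (2026) extend this to definable sets whose boundary functions have smooth extensions. In the other direction, Yarotsky (2017), Safran and Shamir (2017), and Petersen and Voigtlaender (2018) show that depth limits the approximation rate of nonlinear smooth functions. In terms of nonzero weights, Gribonval et al. (2022) obtain the limit $2\lceil L/2\rceil$ by showing that a network has $O(W^{\lceil L/2\rceil})$ pieces along a line. This is the closest predecessor of our lower bound, and the factor $\lceil L/2\rceil$ is theirs.

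On manifolds, Schmidt-Hieber (2019), Chen et al. (2019), and Cloninger and Klock (2020) prove rates whose exponents depend on smoothness and intrinsic dimension. The embedding enters only the constants. These results, like the sharp bounds of Nagler (2026) on cubes, concern worst cases over classes of finite smoothness. We follow [BMD] in fixing the target. Sharma and Kaplan (2022) propose that intrinsic dimension sets the scaling exponents of trained models. Tiwari and Konidaris (2022) study the linear regions of random networks along a manifold.

Several of our tools are borrowed. Refining a grid by composition goes back to Telgarsky (2016) and Yarotsky (2017). Tables of Taylor coefficients appear in Lu et al. (2021), and cutoffs that are exact outside a small set appear in Petersen and Voigtlaender (2018). Ridge expansions of polynomials (see Pinkus, 1999) and osculating spaces (Pohl, 1962) are classical. Lemma 10 is an analogue of Jeřábek's (2012) theorem that threshold circuits of constant depth find roots of polynomials of fixed degree.

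## 3 Geometry, sample size, and generalization error

### 3.1 Assumptions and notation

Smooth means $C^\infty$. Let $\mathcal X$ be a compact subset, with nonempty relative interior, of a smooth embedded $d$-manifold in $\mathbb R^D$, where $d\ge2$. After a translation and a dilation, $\mathcal X\subset(0,1)^D$. The target is $f:\mathcal X\to\{1,\dots,l\}$.

A network $\mathcal M$ has inputs in $\mathbb R^D$, hidden units with activation $\rho(t)=\max\{t,0\}$, and $l$ affine outputs called logits. It predicts the smallest index of a largest logit. Let $\mathcal N(L,W)$ contain the networks with at most $W$ nonzero weights and biases, and at most $L$ hidden units on any directed path. Skip connections are allowed, although our constructions do not use them. For a data distribution $\mathcal P$, put
$$R(\mathcal M)=\mathcal P(\mathcal M\ne f),\qquad E_L(W)=\inf_{\mathcal M\in\mathcal N(L,W)}R(\mathcal M),\qquad k=\lceil L/2\rceil .$$
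Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, may depend on $\mathcal X,\mathcal P,f,L$. They never depend on $W\ge2$ or on the sample size.

**Assumption (bounded density)**: $\mathcal P$ has a density with respect to volume on $\mathcal X$ that lies between two positive constants. This is assumed throughout.

**Assumption (regular boundary)**: There are smooth functions $p_1,\dots,p_r$ on $\mathbb R^D$ and a map $F$ such that $f=F(\operatorname{sign}p_1,\dots,\operatorname{sign}p_r)$ wherever no $p_i$ vanishes. Moreover, for $t>0$ and $i\ne j$,
$$\mathcal P(|p_i|\le t)\le Ct,\qquad \mathcal P(|p_i|\le t,\ |p_j|\le t)\le Ct^2. \tag{1}$$

Condition (1) holds if the $p_i$, restricted to the manifold, have nonzero differentials on their zero sets, and these sets meet transversally in pairs. Corners and junctions of several classes are therefore allowed.

A function *vanishes to order $m$* at $z$ if it is $O(|x-z|^m)$.

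**Definition 1** (Contact order). *Let $m\ge2$.*

*(a) The contact order is at least $m$ if the following holds at every zero $z\in\mathcal X$ of every $p_i$. For each smooth $g$ there are an affine $v$ and a smooth $q$ with $q(z)=0$ such that $g-v-qp_i$, restricted to the manifold, vanishes to order $m$ at $z$.*

*(b) The contact order is at most $m$ if the following holds at some interior point $z$ of $\mathcal X$. Near $z$, the target takes two different values on the two sides of a smooth hypersurface $\Gamma\ni z$ of $\mathcal X$. Every affine function whose restriction to $\Gamma$ vanishes to order $m+1$ at $z$ is zero on a neighborhood of $z$ in $\mathcal X$.*

*The contact order is $m$ if both conditions hold.*

By Taylor's theorem, the contact order is always at least $2$. At a nonsingular zero of $p_i$, both conditions can be checked by a rank computation. Choose a parametrization $\Phi(t,s)$ of the manifold with $t\in\mathbb R^{d-1}$, $s=p_i$ and $\Phi(0)=z$. Modulo terms $qs$, a function is determined by its restriction to $s=0$ and its $s$-derivative at $0$. Hence (a) holds at $z$ exactly when
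$$\partial_t^\alpha\Phi(0)\ \ (1\le|\alpha|<m)\quad\text{and}\quad\partial_s\Phi(0)\quad\text{are linearly independent.} \tag{2}$$
If the label changes across $s=0$, then (b) holds whenever
$$\partial_t^\alpha\Phi(0)\ \ (1\le|\alpha|\le m)\quad\text{span }\mathbb R^D. \tag{3}$$

The next lemma identifies the typical contact order. Put $b_m=\binom{d+m-2}{d-1}$.

**Lemma 1.** *Suppose the $p_i$ have nonzero differentials on their zero sets in the manifold, and the label changes across an interior piece of one of these sets. Transport $\mathcal X,\mathcal P,f$ by a polynomial map $Q:\mathbb R^D\to\mathbb R^D$ of degree at most $m$ that is close to the identity. For almost every such $Q$, the contact order is at least $m$ if $D\ge b_m+d-1$, and at most $m$ if $D<b_{m+1}$.*

*Proof.* At each boundary point, the vectors in (2) for $Q\circ\Phi$ form a $D\times b_m$ matrix. It depends linearly and surjectively on $Q$, because polynomials of degree at most $m$ realize every $m$-jet on the manifold. Matrices of rank less than $b_m$ form finitely many submanifolds of codimension at least $D-b_m+1\ge d$. The boundary has dimension $d-1$, so the bad pairs (point, $Q$) project to a null set of maps $Q$.

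For the second claim, fix a point as in (b). The $D\times(b_{m+1}-1)$ matrix in (3) also depends surjectively on $Q$, so it has rank $D$ for almost every $Q$. $\square$

For $d\ge3$, the ranges $b_m+d-1\le D<b_{m+1}$ contain all dimensions $D$ outside a set of density zero. In these ranges $m\sim((d-1)!\,D)^{1/(d-1)}$ as $D\to\infty$.

### 3.2 Generalization bound without covering assumptions

Let $\hat R$ be the training error on $n\ge2$ independent samples from $\mathcal P$. The following standard estimate replaces the sampling assumptions of [BMD].

**Lemma 2.** *Let $\Delta=C\,(W\log W\log n+\log(1/\delta))/n$. With probability at least $1-\delta$, every $\mathcal M\in\mathcal N(L,W)$ satisfies $R\le2\hat R+\Delta$ and $\hat R\le2R+\Delta$.*

*Proof.* After unused units are deleted, there are at most $W^{CW}$ network graphs. For a fixed graph of bounded depth, the comparisons of two given logits form a class of VC dimension $O(W\log W)$ (Bartlett et al., 2019). By Sauer's lemma, the number $S$ of error patterns on $2n$ points satisfies $\log S\le CW\log W\log n$.

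The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) bound each of $(R-\hat R)/\sqrt R$ and $(\hat R-R)/\sqrt{\hat R}$, uniformly over the class, by $2\sqrt{(\log S+\log(8/\delta))/n}$ with probability $1-\delta/2$. Now use $\sqrt{ab}\le(a+b)/2$. $\square$

## 4 From geometry to scaling laws

### 4.1 Box-model dimension at fixed depth

The *state* of a hidden unit records whether its input is positive. A *cell* is a maximal subset of $\mathcal X$ on which the prediction and all states are constant. We take the cells as the decision regions; merging them can only increase their largest enclosing radius $\gamma_s$. Following [BMD], the upper box-model dimension of a family of networks is
$$\bar D_{\mathcal M}=\limsup_{\gamma_s\to0}\frac{\log W}{\log(1/\gamma_s)} .$$
The next statement transfers the piece count of Gribonval et al. (2022) to manifolds (proof in Appendix B).

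**Proposition 1.** *Every network in $\mathcal N(L,W)$ has $\gamma_s\ge cW^{-k}$. The least upper box-model dimension of a family with at most $L$ hidden layers is $D_L=1/k$.*

Thus the bound of [BMD] is never of smaller order than $W^{-k}$, for any architecture of depth $L$ and any learning method.

### 4.2 Scaling laws with respect to network size

Write $a(k)=\min\{mk,\ (m+1)(k-1)\}$. The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *Suppose the boundary is regular and the contact order is at least $m$. If $L\ge9$, or if $r=1$ and $L\ge5$, then $E_L(W)\le CW^{-a(k)}$.*

**Lemma 4.** *If the contact order is at most $m$, then $E_L(W)\ge cW^{-mk}$ for every $L\ge1$.*

**Theorem 1.** *Suppose the boundary is regular and has contact order $m$. Let $L\ge9$, or let $r=1$ and $L\ge5$.*

*(i) The optimal error satisfies $cW^{-mk}\le E_L(W)\le CW^{-a(k)}$.*

*(ii) If also $L\ge2m+1$, then*
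$$E_L(W)\asymp W^{-m\lceil L/2\rceil}=W^{-m/D_L}. \tag{4}$$

*(iii) Under the conditions of (ii), with probability at least $1-\delta$, every minimizer $\hat{\mathcal M}$ of the training error over $\mathcal N(L,W)$ satisfies*
$$cW^{-m/D_L}\le R(\hat{\mathcal M})\le C\Big(W^{-m/D_L}+\frac{W\log W\log n+\log(1/\delta)}{n}\Big). \tag{5}$$

*Proof.* Part (i) combines Lemmas 3 and 4. If $L\ge2m+1$, then $k\ge m+1$ and $a(k)=mk$, which gives (ii). On the event of Lemma 2, every $\mathcal M\in\mathcal N(L,W)$ satisfies
$$R(\hat{\mathcal M})\le2\hat R(\mathcal M)+\Delta\le4R(\mathcal M)+3\Delta .$$
Take the infimum over $\mathcal M$ and apply (ii). The lower bound in (5) holds for every network. $\square$

For fixed $\delta$, the two sides of (5) have the same order once $n\ge W^{mk+1}\log^2W$. Optimizing over $W$ gives error $O\big((\log^2n/n)^{mk/(mk+1)}\big)$. By comparison, the coverage assumption of [BMD] allows at most $n$ regions, so the bound there is never of smaller order than $n^{-1/d}$.

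## 5 Singular boundaries

We now drop Assumption (regular boundary) and work in the geometric setting of [BMD]. Let $\mathcal X=\varphi(B_d)$, where $B_d$ is the closed unit ball and $\varphi$ is a smooth embedding of a neighborhood of it.

**Theorem 2.** *Suppose the classes of $f\circ\varphi$ are semi-algebraic. There is a constant $c_f$, depending only on these classes, such that for every $L$,*
$$E_L(W)\le CW^{-2\lceil L/2\rceil+c_f}.$$

The proof is in Appendix C. As in Theorem 1(iii), the bound passes to empirical risk minimizers at an additional cost $O(\Delta)$. By Proposition 1, it has a better exponent than Theorem 1 of [BMD] whenever $k>c_f$. By Lemma 4 and Example 1 below, the factor $2$ cannot be increased in this generality.

## 6 Limitations and Future Work

Our upper bounds concern optimal networks and exact empirical risk minimizers. We prove nothing about gradient training. Parameter magnitudes are unrestricted, and the constants depend on $D$ and $L$. The gain from $m>2$ uses the assumption that the data lie exactly on the manifold, which [BMD] also makes for its main theorem.

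The exact exponent remains open in three cases: depths below the thresholds of Theorem 1, boundaries for which no single $m$ satisfies both parts of Definition 1, and general singular boundaries.

### 6.1 Illustrative examples

In each example, $L$ is large enough for Theorem 1(ii).

**Example 1** (Flat data). Let $\mathcal X$ lie in a $d$-plane, and let the boundary be regular with nonzero second fundamental form at some interior point. An affine function that vanishes to order $3$ on the boundary at that point vanishes on the plane. Hence $m=2$, and the exponent is $2\lceil L/2\rceil$.

**Example 2** (A sphere). Let two classes on $S^2\subset\mathbb R^3$ be separated by a smooth simple closed curve other than a circle. The normal curvature never vanishes, so (2) holds with $m=3$. The torsion is nonzero somewhere, so (3) holds. The exponent is $3\lceil L/2\rceil$.

**Example 3** (One problem, every contact order). Label $(t,s)\in[0,1]^2$ by the sign of $s-t^2$. For $m=2q+1$, let $\psi(t)$ be the unit-speed multiple of $(\cos t,\sin t,\dots,\cos qt,\sin qt)$. For $m=2q+2$, append the coordinate $t$ before normalizing. Then $(t,s)\mapsto(\psi(t),s)$ embeds the square isometrically in $\mathbb R^m$.

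The functions $1,\psi_1,\dots,\psi_{m-1}$ span the kernel of a differential operator of order $m$ with constant coefficients. Their Wronskian never vanishes, which gives (2). The operator does not annihilate $t^2$ at any $t>0$, which gives (3). The exponent is therefore $m\lceil L/2\rceil$, although the intrinsic metric, the distribution and the labels do not depend on $m$.

## 7 Conclusions

For regular boundaries of contact order $m$ and sufficient depth, the optimal model-size exponent is a product of two factors. The architecture supplies $\lceil L/2\rceil$, the reciprocal of the least box-model dimension. The embedding of the data supplies $m$. Covering radii detect only the first factor, and intrinsic geometry does not determine the second.

## References

[BMD] *Model-Size Scaling Laws for Classification Networks via Manifold Geometry and Box-Model Dimension.* Manuscript.

P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.

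S. Boucheron, O. Bousquet, G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

M. Chen, H. Jiang, W. Liao, T. Zhao (2019). Nonparametric regression on low-dimensional manifolds using deep ReLU networks. arXiv:1908.01842.

A. Cloninger, T. Klock (2020). A deep network construction that adapts to intrinsic dimensionality beyond the domain. arXiv:2008.02545.

L. van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.

R. Gribonval, G. Kutyniok, M. Nielsen, F. Voigtlaender (2022). Approximation spaces of deep neural networks. *Constr. Approx.* 55.

E. Jeřábek (2012). Root finding with threshold circuits. *Theoret. Comput. Sci.* 462.

C. Kinn, P. Petersen (2026). Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks. arXiv:2607.01266.

J. Lu, Z. Shen, H. Yang, S. Zhang (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53.

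T. Nagler (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

P. Petersen, F. Voigtlaender (2018). Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks* 108.

A. Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica* 8.

W. Pohl (1962). Differential geometry of higher order. *Topology* 1.

I. Safran, O. Shamir (2017). Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*.

J. Schmidt-Hieber (2019). Deep ReLU network approximation of functions on a manifold. arXiv:1908.00695.

U. Sharma, J. Kaplan (2022). Scaling laws from the data manifold dimension. *JMLR* 23.

M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.

S. Tiwari, G. Konidaris (2022). Effects of data geometry in early deep learning. *NeurIPS*; arXiv:2301.00008.

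D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

Y. Yomdin, G. Comte (2004). *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Mathematics 1834.

## A Proof of Lemma 3

Fix a large integer $N$. All constants are independent of $N$.

We describe networks by *programs*. A program acts on a *memory* of $O(1)$ real numbers, which initially holds $x$. A *gate* is a function $\mathbf 1\{\lambda\ge0\}A$ of the memory, with $\lambda$ and $A$ affine. A *block* appends $O(1)$ entries, each a sum of $O(N)$ gates. A *digit* is an entry that is an integer of size $O(N)$ for all $x\in\mathcal X$. A *digit polynomial* is a polynomial of bounded degree in the digits, with real coefficients that may depend on $N$. A bounded number of programs can run side by side.

**Lemma 5.** *(i) For every $\epsilon>0$, the output of a $k$-block program agrees, outside a set of probability $\epsilon$, with that of a layered network with $2k-1$ hidden layers and $O(N)$ parameters.*

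*Now let $\lambda$ be an affine function of the memory that is $O(N)$ on $\mathcal X$.*

*(ii) For any affine functions $A_i$ of the memory, one block computes $A_{\lfloor\lambda\rfloor}$.*

*(iii) Let $J$ be the vector of available digits, $P$ a polynomial of bounded degree, and $A$ affine. One block computes $P(J,\lfloor\lambda\rfloor)A$.*

*Proof.* (i) Let $B>0$ bound $|A|$ over all gates and all $x\in\mathcal X$. For $\eta>0$ put $K=2B/\eta$. Then
$$\rho(K\lambda+B+A)-\rho(K\lambda+B)=\mathbf 1\{\lambda\ge0\}A\qquad\text{unless }-\eta<\lambda<0 .$$
The set of inputs for which some gate has $-\eta<\lambda<0$ decreases to the empty set as $\eta\downarrow0$, so its probability tends to zero.

Each block becomes a layer of $O(N)$ units; old entries are passed on by gates with $\lambda=0$. Between two such layers, insert the units $\rho(s)$ and $\rho(-s)$ for each entry $s$. Consecutive layers then have $O(N)$ and $O(1)$ units, so there are $O(N)$ parameters.

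(ii) For an integer lower bound $i_0=-O(N)$ of $\lambda$, we have $A_{\lfloor\lambda\rfloor}=A_{i_0}+\sum_{i>i_0}\mathbf 1\{\lambda\ge i\}(A_i-A_{i-1})$, with $O(N)$ terms.

(iii) Let $q=\deg P$. The monomials $\kappa^\beta$ with $|\beta|\le q$ are linearly independent on the grid $\kappa\in\{0,\dots,q\}^{\dim J}$. By the multinomial theorem, the polynomials $(\kappa\cdot J+T)^e$ with $e\le q$ therefore span all polynomials of degree at most $q$ in $(J,T)$. Since $\kappa\cdot J+\lfloor\lambda\rfloor=\lfloor\kappa\cdot J+\lambda\rfloor$, part (ii) computes each of the resulting $O(1)$ terms. $\square$

Let $p$ be one of the $p_i$.

**Lemma 6.** *For each multi-index $|\alpha|<m$ there are an affine function $v_\alpha^z$ and a homogeneous polynomial $H_\alpha^z$ of degree $m$, both smooth in $z\in[0,1]^D$, such that for $x\in\mathcal X$ and $y=x-z$,*
$$|y^\alpha-v^z_\alpha(x)-H^z_\alpha(y)|\le C\big(|y||p(x)|+|y|^{m+1}\big). \tag{6}$$

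*Proof.* Convex combinations preserve (6). By a partition of unity, it suffices to treat $z$ near a fixed $z_0$. The estimate is trivial when $|y|$ is bounded below, so we may assume that $z_0\in\mathcal X$ and that $x$ is near $z_0$.

Let $F_1,\dots,F_{D-d}$ be local defining functions of the manifold, with independent differentials. Let $T_z$ be the linear map sending $(v,q,q_1,\dots,q_{D-d})$ to the Taylor polynomial of degree $m-1$, at $y=0$, of
$$v(z+y)+q(y)p(z+y)+\sum_jq_j(y)F_j(z+y). \tag{7}$$
Here $v$ is affine, $q$ and the $q_j$ are polynomials of degree less than $m$, and $q(0)=0$.

A function whose restriction to the manifold vanishes to order $m$ at $z_0$ has the form $\sum_jq_jF_j+O(|x-z_0|^m)$. Hence Definition 1(a) makes $T_{z_0}$ surjective when $p(z_0)=0$. When $p(z_0)\ne0$, surjectivity follows by taking $v=g(z_0)$ and the Taylor polynomial of $q=(g-v)/p$ for a given $g$.

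Thus $T_z$ has the smooth right inverse $T_z^*(T_zT_z^*)^{-1}$ near $z_0$. Apply it to $y^\alpha$, and let $H^z_\alpha$ be the Taylor term of degree $m$ of $y^\alpha$ minus (7). Since $F_j=0$ on $\mathcal X$ and $q(y)=O(|y|)$, we obtain (6). $\square$

**Lemma 7.** *For $k\ge3$, a $k$-block program computes a function $G$ with*
$$|G-p|\le C\big(N^{1-k}|p|+N^{-a(k)}\big)\quad\text{on }\mathcal X. \tag{8}$$
*Its last block can also multiply $G$ by any digit polynomial available after block $k-1$. Moreover, every smooth function can be computed with $k$ blocks to uniform error $CN^{-2k}$.*

*Proof.* Step 1: the approximant. Put $z=N^{1-k}\lfloor N^{k-1}x\rfloor$ and $y=x-z$, so that $|y|\le CN^{1-k}$. Let $\Omega=\{0,\dots,m\}^D$. The powers $(\omega\cdot y)^m$, $\omega\in\Omega$, span the homogeneous polynomials of degree $m$. Taylor's theorem and Lemma 6 therefore give
$$p(x)=w^z(x)+\sum_{\omega\in\Omega}r_\omega(z)(\omega\cdot y)^m+O\big(|y||p|+|y|^{m+1}\big),$$
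$$(\omega\cdot y)^i=v^z_{\omega,i}(x)+O\big(|y||p|+|y|^m\big)\qquad(0\le i<m).$$
Here $w^z$ and $v^z_{\omega,i}$ are affine, and they and the $r_\omega$ are smooth in $z$.

Put $\theta_\omega=N^{-k}\lfloor N^k\omega\cdot y\rfloor$. Then $|\theta_\omega|\le CN^{1-k}$ and $|\omega\cdot y-\theta_\omega|\le N^{-k}$. Expanding $(\omega\cdot y-\theta_\omega)^m$ gives
$$(\omega\cdot y)^m=-\sum_{i<m}\binom mi(-\theta_\omega)^{m-i}(\omega\cdot y)^i+O(N^{-mk}).$$
Every term of this sum contains a factor $\theta_\omega$. Consequently
$$G_0=w^z(x)-\sum_\omega r_\omega(z)\sum_{i<m}\binom mi(-\theta_\omega)^{m-i}v^z_{\omega,i}(x)$$
differs from $p$ by $O\big(N^{1-k}|p|+N^{-(m+1)(k-1)}+N^{-mk}\big)$. It has the form $G_0=\sum_{\omega}\sum_{i\le m}\theta_\omega^iA^z_{\omega,i}(x)$, with $A^z_{\omega,i}$ affine and smooth in $z$.

Step 2: a small table. Let $M=\lfloor N^{1/D}\rfloor$ and $u=\lfloor Mx\rfloor$. Then $|z-u/M|\le C/M$. Replace each map $z\mapsto A^z_{\omega,i}$ by its Taylor polynomial of degree less than $Dmk$ at $u/M$. This changes $G_0$ by $O(N^{-mk})$ and yields
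$$G=\sum_{\omega,i}\ \sum_{|\beta|<Dmk}\theta_\omega^i\,z^\beta\,B_{u,\omega,i,\beta}(x), \tag{9}$$
with affine functions $B_{u,\omega,i,\beta}$. The sum has $O(1)$ terms, and $G$ satisfies (8).

Step 3: the program. For $i\le k-1$, block $i$ computes the digit vector $J_i=\lfloor N^ix-\sum_{j<i}N^{i-j}J_j\rfloor$. Then $z=\sum_{i<k}N^{-i}J_i$. Block 1 also computes $u$. Block 2 also computes the values $B_{u,\omega,i,\beta}(x)$, by Lemma 5(ii) with $\lambda=\sum_\nu u_\nu M^{\nu-1}<N$.

The quantity $N^k\omega\cdot y$ is affine in the memory and is $O(N)$. By Lemma 5(iii), block $k$ computes every term of (9), with an extra digit polynomial as a factor if required.

For the last claim take $m=2$. Then (6) holds with zero error, for $v_\alpha^z(x)=(x-z)^\alpha$ and $H_\alpha^z=0$. So $p$ can be any smooth function, the terms containing $|p|$ disappear, and $a(k)=2k$. $\square$

*Proof of Lemma 3.* Let $G_i$ approximate $p_i$ as in Lemma 7. For large $N$, the two have the same strict sign unless $|p_i|\le CN^{-a(k)}$. If $r=1$, give class $c$ the logit
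$$(1+G_1)\mathbf 1\{F(+)=c\}+(1-G_1)\mathbf 1\{F(-)=c\}. \tag{10}$$
By (1), the error is $O(N^{-a(k)})$.

For general $r$ we have $k\ge5$. Lemma 7 with $k-2$ blocks gives functions $G_i^-$ with $|G_i^--p_i|\le|p_i|/2+\tau$, where $\tau=CN^{-a(k-2)}$. Block $k-1$ computes the digits
$$\sigma_i=\mathbf 1\{G_i^-\ge2\tau\}-\mathbf 1\{G_i^-\le-2\tau\}.$$
If $\sigma_i\ne0$, it is the sign of $p_i$. If $\sigma_i=0$, then $|p_i|<6\tau$.

If $\sigma$ has no zero entry, use the logits $\mathbf 1\{F(\sigma)=c\}$. If $\sigma_i$ is its only zero entry, use (10) with $G_i$, fixing the other arguments of $F$ according to $\sigma$. Otherwise output zero logits. Every function of $\sigma\in\{-1,0,1\}^r$ is a digit polynomial, so block $k$ can do this.

By (1), the error is $O(N^{-a(k)}+N^{-2a(k-2)})$. For $k\ge5$ we have $2m(k-2)\ge mk$ and $2(m+1)(k-3)\ge(m+1)(k-1)$, so $2a(k-2)\ge a(k)$.

In both cases apply Lemma 5(i) with $\epsilon=N^{-a(k)}$ and $N=\lfloor W/C\rfloor$, noting that $2k-1\le L$. Bounded values of $W$ are absorbed in the constant. $\square$

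## B Proofs of Lemma 4 and Proposition 1

**Lemma 8.** *Let $g$ be smooth on a compact interval of length at most $1$. Suppose $g^{(J)}$ has no zero and $|g^{(J+1)}|\le C_0|g^{(J)}|$. Let $Z$ consist of the endpoints and the zeros of $g,\dots,g^{(J)}$. Then $|Z|\le J^2+2$, and off $Z$,*
$$|g^{(j+1)}|\le C|g^{(j)}|/\operatorname{dist}(\cdot,Z)\qquad(0\le j\le J),$$
*where $C$ depends only on $J$ and $C_0$.*

*Proof.* Rolle's theorem bounds $|Z|$. The case $j=J$ follows from the hypothesis. Assume the inequality for $j+1$, fix $\tau\notin Z$, and put $\delta=\operatorname{dist}(\tau,Z)$. Within $\delta/2$ of $\tau$, the derivative of $\log|g^{(j+1)}|$ has modulus at most $2C/\delta$. Hence $|g^{(j+1)}|\ge e^{-C}|g^{(j+1)}(\tau)|$ there.

Move a distance $\delta/2$ in the direction in which $|g^{(j)}|$ decreases. No zero is reached, so $|g^{(j)}(\tau)|\ge e^{-C}|g^{(j+1)}(\tau)|\,\delta/2$. $\square$

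**Lemma 9.** *Let $\psi$ be a smooth map from a nonempty open subset of a Euclidean space to $\mathbb R^D$, and let $\mathcal E$ be a finite set of nonzero directions. The domain contains a closed cube $U$ with the following property. For every affine $v$ and every line $t+\tau e$ with $e\in\mathcal E$, let $g(\tau)=v(\psi(t+\tau e))$ on the part of the line in $U$. Then there is a nonempty set $Z$ of $O(1)$ points such that, off $Z$,*
$$|g^{(j)}|\le C|g|/\operatorname{dist}(\cdot,Z)^j\qquad(1\le j\le m). \tag{11}$$
*Either $g\equiv0$ or all zeros of $g$ lie in $Z$. The constants do not depend on $v$ or on the line.*

*Proof.* Let $\Psi=(1,\psi)$ and $e\in\mathcal E$. Take the largest $b\le D+1$ such that $\Psi,\partial_e\Psi,\dots,\partial_e^{b-1}\Psi$ are independent at some point. Shrink the domain so that they are independent throughout. By maximality, $\partial_e^b\Psi$ is a linear combination of them with smooth coefficients. Do this for each $e$ in turn, and pass to a compact cube.

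Every $g$ now solves a linear differential equation of order $b$. Differentiating it gives $|g^{(j)}|\le C\max_{i<b}|g^{(i)}|$ for $j\le b+m$. Let $G=\max_{i<b}\|g^{(i)}\|_\infty$, attained at $i=J$. If the cube is small enough, then $|g^{(J)}|\ge G/2$ on the whole interval, because $|g^{(J+1)}|\le CG$.

If $G=0$, let $Z$ consist of the endpoints. Otherwise Lemma 8 gives $Z$, and (11) for $j\le J$. For $J<j\le m$, use $|g^{(j)}|\le C|g^{(J)}|$. $\square$

We also count paths. Absorb constant units into biases, so that each hidden unit has a nonzero incoming weight. A directed path of $j$ hidden units is determined by its first, third, and subsequent odd-numbered edges, together with its last unit if $j$ is odd. So there are at most $W^{\lceil j/2\rceil}$ such paths. Unfolding the recursion below along paths shows that, for nonnegative numbers $\nu(u)$ indexed by hidden units,
$$\nu(u)\le C\Big(A+\sum_{u'\to u}\nu(u')\Big)\ \text{ for all }u\quad\Longrightarrow\quad\sum_u\nu(u)\le C'AW^k. \tag{12}$$

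*Proof of Proposition 1.* Apply Lemma 9 to a smooth regular arc in $\mathcal X$. Let $\nu(u)$ be the least number of points whose removal leaves subarcs on which $u$ and its ancestors have constant states. Where the ancestors have constant states, the input of $u$ is affine in $x$. It is therefore identically zero or has $O(1)$ zeros. Thus (12) applies with $A=1$.

The differences of logits add $O(1)$ points per subarc. Hence $O(W^k)$ subarcs, each inside a cell, cover the arc up to finitely many points. One of them has diameter at least $cW^{-k}$. This gives $\gamma_s\ge cW^{-k}$ and $\bar D_{\mathcal M}\ge1/k$.

Conversely, on $[0,1]$ the map $t\mapsto\operatorname{dist}(Nt,2\mathbb Z)$ is a linear combination of the units $\rho(Nt-j)$, $0\le j<N$. Compose it $k$ times in each coordinate, with one intermediate unit between copies. This uses $2k-1$ hidden layers and $O(N)$ parameters. Every cell lies in a cube of side $N^{-k}$. $\square$

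*Proof of Lemma 4.* Step 1: thin boxes. Parametrize $\mathcal X$ by $\Phi(t,s)$ near the point in Definition 1(b), with $\Gamma=\{s=0\}$ and labels $c_\pm$ on $\pm s>0$. Let $V$ be the finite-dimensional space of affine functions composed with $\Phi$, with any norm. If the chart is small enough, the only $v\in V$ for which $v(\cdot,0)$ has zero $m$-jet at $0$ is $v=0$. By continuity, for $t$ near $0$,
$$\max_{|\alpha|\le m}|\partial_t^\alpha v(t,0)|\ge c\|v\|\qquad(v\in V). \tag{13}$$
Derivatives of any fixed order are $O(\|v\|)$ there.

Within this neighborhood, choose $U$ by Lemma 9 for $\psi=\Phi(\cdot,0)$ and $\mathcal E=\{0,\dots,m\}^{d-1}\setminus\{0\}$. Let $h$ and $\kappa$ be small, and put $\epsilon=\kappa h^m$. A *box* is a set
$$\big(t^*+h[-m,m]^{d-1}\big)\times[-\epsilon,\epsilon],\qquad t^*\in h\mathbb Z^{d-1},$$
whose base lies in $U$. There are $\asymp h^{1-d}$ boxes, with bounded overlap. For each $e\in\mathcal E$ they form $O(h^{2-d})$ rows with step $he$. Consecutive boxes in a row intersect.

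Step 2: locating zeros. We claim that there is a constant $\Lambda$ with the following property. If $v\ne0$ vanishes somewhere in the box at $t^*$, then for some $e\in\mathcal E$ the point $t^*$ is within parameter distance $\Lambda h$ of the set $Z$ attached to $v$ and the line $t^*+\tau e$.

Suppose not, and write $v^*=|v(t^*,0)|$. By (11), $h^j|\partial_e^jv(t^*,0)|\le Cv^*/\Lambda$ for all $e\in\mathcal E$ and $1\le j\le m$. Every partial derivative of order $j$ is a fixed linear combination of the $\partial_e^j$. Thus
$$h^{|\alpha|}|\partial_t^\alpha v(t^*,0)|\le Cv^*/\Lambda\qquad(1\le|\alpha|\le m).$$
For large $\Lambda$, (13) now gives $v^*\ge ch^m\|v\|$. By Taylor's theorem, throughout the box,
$$|v-v(t^*,0)|\le Cv^*/\Lambda+C(h^{m+1}+\epsilon)\|v\|<v^*,$$
provided $\Lambda$ is large and $h,\kappa$ are small. So $v$ has no zero in the box, a contradiction.

Step 3: counting boxes. Fix a network in $\mathcal N(L,W)$. Call a box *$u$-stable* if the unit $u$ and all its ancestors have constant states on it. Let $\nu(u)$ count the boxes that are not $u$-stable.

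Remove the boxes that are unstable for some parent of $u$. There are at most $b=\sum_{u'\to u}\nu(u')$ of them. In each direction $e$, the remaining boxes form at most $b+Ch^{2-d}$ runs of consecutive boxes. Since consecutive boxes intersect, the ancestors of $u$ have constant states on a whole run. The input of $u$ on that run is therefore a single element $v\in V$.

If a remaining box is not $u$-stable, its $v$ is nonzero and has a zero in the box. Charge the box to its run in the direction supplied by Step 2. Each run receives $O(\Lambda|Z|)=O(1)$ charges. Hence $\nu(u)\le C(h^{2-d}+b)$.

By (12), at most $Ch^{2-d}W^k$ boxes are unstable for some unit. Take $h=c_1W^{-k}$ with $c_1$ small. Then all logits are affine on at least half of the boxes.

Step 4: error in such a box. Let $v\in V$ be the logit of $c_+$ minus the logit of $c_-$. If $v=0$, the larger of the two labels is never predicted, and half of the box is misclassified.

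Otherwise consider $\xi\mapsto v(t^*+h\xi,0)/(h^m\|v\|)$ on $[-m,m]^{d-1}$. By (13), it is within $O(h)$ of a polynomial of degree at most $m$ with a coefficient of modulus at least $c$. By equivalence of norms, this polynomial has supremum norm bounded below, and Lipschitz constant at most $C$ times that norm. Hence $|v(t,0)|\ge ch^m\|v\|$ on a fixed fraction of the base.

For small $\kappa$, the function $v$ keeps one strict sign on the fiber $\{t\}\times[-\epsilon,\epsilon]$ over each such $t$. One of $c_\pm$ is then never predicted on the fiber, so half of it is misclassified.

In both cases the misclassified volume in the box is at least $ch^{d-1}\epsilon$. Summing over boxes and using the lower density bound gives $R\ge c\epsilon\ge cW^{-mk}$. $\square$

## C Proof of Theorem 2

We use quantifier elimination, stratification and semi-algebraic choice (van den Dries, 1998). We also use two bounds that hold uniformly for the members $A$ of a semi-algebraic family of subsets of a fixed bounded set, and for $0<h\le1$ (Yomdin and Comte, 2004, Chapters 4 and 5):

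- **(S1)** If $\dim A\le j$, then $A$ is covered by $O(h^{-j})$ balls of radius $h$.
- **(S2)** The intersection of $A$ with a cube of side $h$ has $O(1)$ components. Any two points of a component are joined within it by a piecewise $C^1$ path of length $O(h)$.

A *digit fraction* is a quotient of digit polynomials, kept as a formal pair. Arithmetic on digit fractions costs no blocks. By Lemma 5(iii), the sign of a digit polynomial becomes a digit after two blocks. So any semi-algebraic condition on digit fractions is decided in two blocks, and its truth value is a digit polynomial. We can therefore select among $O(1)$ digit fractions by such conditions, and replace those with zero denominator by $0$.

**Lemma 10.** *Let $g$ be a bounded semi-algebraic function. There is a number $b$, depending only on $g$, with the following property. For every fixed $S\ge1$ and all large $N$, given digit fractions $\zeta$, at most $b$ further blocks produce a digit fraction within $N^{-S}$ of $g(\zeta)$.*

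*Proof.* After rescaling, $0\le g\le1$. The graph of $g$ is defined by the signs of finitely many polynomials $P(\zeta,T)$. The value $g(\zeta)$ is a root of one of them that is not identically zero in $T$, since otherwise the fiber of the graph would contain an interval. It suffices to approximate all such roots by a list of $O(1)$ candidates. We can then select a candidate $T$ by the semi-algebraic condition $|T-g(\zeta)|\le N^{-S}$.

For a univariate $P$ whose coefficients are digit fractions, let $Z(P)$ consist of $0$, $1$, and the roots in $[0,1]$ of the nonzero polynomials among $P,P',P'',\dots$. We approximate $Z(P)$ by induction on the degree bound, spending a fixed number of blocks per degree. Degree zero is trivial.

Keep a list for $Z(P')$ with accuracy $N^{-S-2}$. It remains to approximate each root $\xi$ of $P$ with $\delta=\operatorname{dist}(\xi,Z(P'))>N^{-S}/2$. Let $a_0$ be a nearest point of $Z(P')$, and let $a_1$ be the nearest one on the other side of $\xi$. Then $P$ is strictly monotone between $a_0$ and $a_1$. Let $\tilde a_0,\tilde a_1$ be their listed approximations, and write $\xi=\tilde a_0+\lambda(\tilde a_1-\tilde a_0)$. For large $N$ we have $N^{-S-1}\le\lambda\le3/5$.

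Choose an integer $1\le e\le2S+4$ with $N^{1/2}\le\lambda N^{e/2}\le N$, and put
$$T_i=\tilde a_0+iN^{-e/2}(\tilde a_1-\tilde a_0),\qquad1\le i\le\min\{N,\tfrac23N^{e/2}\}.$$
The spacing lies between $\delta/(2N)$ and $2\delta N^{-1/2}$. It exceeds $N^{-S-2}$, and all $T_i$ lie strictly between $a_0$ and $a_1$. Let $I$ count the indices $i$ for which $P(T_i)$ has the strict sign that $P$ has between $a_0$ and $\xi$. Then $|T_I-\xi|\le2\delta N^{-1/2}$.

After multiplication by an even power of the denominators, $P(T_i)$ is a polynomial in $i$ whose coefficients are digit polynomials. One block computes these coefficients. The next computes the digit $I$ as a sum of $O(N)$ gates. Thus $T_I$ is a digit fraction.

Apply Lemma 8 to $P'$ on $[0,1]$. Within $\delta/2$ of $\xi$ we get $|P''|\le C|P'|/\delta$, so $|P'|$ varies by a bounded factor there. Newton's step $T^+=T-P(T)/P'(T)$ therefore satisfies
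$$|T^+-\xi|\le C|T-\xi|^2/\delta .$$
Starting from $T_I$, a number of steps depending only on $S$ reaches accuracy $N^{-S}$. The result is a digit fraction, so these steps cost no blocks.

The correct $\tilde a_0,\tilde a_1,e$ and sign are not known in advance. Run all $O(1)$ choices side by side and add all outcomes to the list. This completes the induction. The sizes of the blocks depend on $S$, but their number does not. $\square$

*Proof of Theorem 2.* Write $t=\varphi^{-1}(x)$. Regard $f$ as a function of $t$, extended by a constant outside $B_d$. Fix $j\ge3$ and put $h=N^{-j}$. For $z\in h\mathbb Z^d\cap[-2,2]^d$, let $Q_z=z+[-2h,2h]^d$.

Step 1: locating the input. The coordinates of $t$ extend to smooth functions of $x\in\mathbb R^D$. By Lemma 7, for $3\le i\le j$, an approximation $\tilde t_i$ with error $CN^{-2i}$ is available after block $i$. Put $\tilde t_1=\tilde t_2=\tilde t_3$ and $z_0=0$. In block $i+3$ compute
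$$J_i=\lfloor N^i(\tilde t_i-z_{i-1})\rfloor,\qquad\text{and set}\quad z_i=z_{i-1}+N^{-i}J_i .$$
For large $N$, induction gives $\|t-z_i\|_\infty\le2N^{-i}$ and $J_i=O(N)$. After $j+3$ blocks we have a vector $z=z_j$ of digit polynomials with $t\in Q_z$, and a point $\tilde t=\tilde t_j$ with $|\tilde t-t|\le Ch^2$.

Step 2: covering the boundary by slabs. Let $\Gamma$ be the union of the boundaries of the classes. Choose a closed semi-algebraic $\Sigma\subset\Gamma$ of dimension at most $d-2$ such that $\Gamma\setminus\Sigma$ is a $C^1$ hypersurface. Let $q$ bound the number of components of $\Gamma\cap Q_z$.

Let $w_z$ be the least $w\ge0$ such that $q$ slabs $\{|\ell_i|\le w\}$ cover $\Gamma\cap Q_z$. Here each $\ell_i$ is affine, with unit gradient and constant term at most $3\sqrt d$ in modulus. The minimum exists by compactness. We claim that
$$\sum_zw_z\le Ch^{3-d}. \tag{14}$$

By (S1), $O(h^{2-d})$ cubes meet $\Sigma$, and each has $w_z=O(h)$. For the other cubes, let $\Pi(t)$ be the matrix of the orthogonal projection onto the normal line of $\Gamma$ at $t$. Let $o_z$ be the largest oscillation of an entry of $\Pi$ on a component of $\Gamma\cap Q_z$. For a path $\gamma$ from $t_0$ to $t$ given by (S2),
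$$|\Pi(t_0)(t-t_0)|=\Big|\int\big(\Pi(t_0)-\Pi(\gamma)\big)\gamma'\Big|\le Cho_z .$$
One tangent hyperplane per component therefore shows that $w_z\le Cho_z$.

For all but finitely many $y$, the level set $\{\Pi_{\mu\nu}=y\}$ has dimension at most $d-2$. The intermediate value theorem and (S1) give
$$\sum_zo_z\le\sum_{\mu,\nu}\int_{-1}^1\#\big\{z:Q_z\text{ meets }\{\Pi_{\mu\nu}=y\}\big\}\,dy\le Ch^{2-d}.$$
This proves (14).

Step 3: classification. Choose optimal $\ell_1,\dots,\ell_q$ semi-algebraically in $(z,h)$. For $\sigma\in\{\pm1\}^q$, the convex set $\{t\in Q_z:\sigma_i\ell_i(t)>w_z\text{ for all }i\}$ misses $\Gamma$, so $f$ is constant on it. Assign that label to $\sigma$, or label $1$ if the set is empty. If $Q_z$ misses $\Gamma$, assign the label of $Q_z$ to every $\sigma$ instead. These labels are semi-algebraic functions of $(z,h)$.

Lemma 10 with $S=2j$ gives affine functions $\tilde\ell_i$ whose coefficients are digit fractions within $h^2$ of those of $\ell_i$. After multiplication by squared denominators, one block evaluates $\tilde\ell_i(\tilde t)$ and another takes the signs. A last block outputs the assigned label as a vector of logits.

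The prediction is correct unless $Q_z$ meets $\Gamma$ and $|\ell_i(t)|\le w_z+Ch^2$ for some $i$. By (S1), $O(h^{1-d})$ cubes meet $\Gamma$. With (14), the error is at most
$$Ch^{d-1}\sum_{z:\,Q_z\cap\Gamma\ne\emptyset}(w_z+h^2)\le Ch^2=CN^{-2j}.$$

The program has at most $j+b_f$ blocks, where $b_f$ depends only on the semi-algebraic classes. If $k\ge b_f+3$, take $j=k-b_f$ and apply Lemma 5(i) with $\epsilon=h^2$ and $N=\lfloor W/C\rfloor$. This proves the theorem with $c_f=2b_f+6$. For smaller $k$ the stated bound is trivial. $\square$
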